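# PROLONGATION AND INVERSE COVARIANCE WEIGHTING REMOVE THE FALSE MINIMA OF NONSINGULAR COMPLEX POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A least squares method for polynomial equations may stop at a local minimum which is not a solution. We show how to remove such minima without adding unknowns. The equations, taken homogeneous in $n+1$ complex unknowns, are multiplied by all monomials which bring them to degree $D$. They are then weighted by the generalized inverse of their covariance matrix. If the system is solvable and nonsingular, then for all large $D$ every local minimum of the weighted error on the unit sphere is a solution. The Gauss–Newton flow then drives the error to zero from almost every starting point. The number of equations and the dimension of the solution set are arbitrary.

For nonsingular quadratic systems it suffices that $D\ge(13\sqrt n+324)\kappa^2$, where $\kappa$ is a global condition number. Neither the exponent of $n$ nor that of $\kappa$ can be lowered. For solvable quadratic systems which are singular, we prove that every local minimum has residual at most $\sqrt n/(D-1)$.

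## I. INTRODUCTION

We study the system

$$f(x)\triangleq[f_1(x),\dots,f_m(x)]^T=0,\qquad x\in S, \tag{1}$$

where the $f_i$ are nonzero forms of degree $d\ge2$ and $S$ is the unit sphere of $\mathbb C^{n+1}$. Any polynomial system takes this shape after homogenization and multiplication by monomials, provided that complex solutions and solutions at infinity are admitted. We assume throughout that the solution set $X\subset S$ is not empty.

Let $J$ be the Jacobian matrix of $f$. We call (1) *nonsingular* if the nonzero zeros of $f$ form a complex manifold whose tangent space at each point $a$ is $\ker J(a)$. The components of this manifold may have different dimensions.

Lam and McPherson [1] treat a real system $F(x)=0$, not necessarily square, by the weighted Gauss–Newton iteration

$$x^{k+1}=x^k-[F'(x^k)^TRF'(x^k)]^\dagger F'(x^k)^TRF(x^k). \tag{2}$$

They discuss several choices of the weight $R$, among them the inverse of the covariance matrix of the errors made in evaluating $F$. They close by observing that the iteration may end at a local minimum which is not global. We show that, for nonsingular systems (1), the inverse covariance weight overcomes this difficulty once enough redundant equations are supplied.

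Fix $D\ge d$. The *prolongation* $F$ of $f$ is the column of all products $x^\alpha f_i(x)$ with $|\alpha|=D-d$. Write $F(x)=Mv(x)$, where $v(x)$ lists the normalized monomials $(D!/\alpha!)^{1/2}x^\alpha$ of degree $D$. Uncorrelated errors of unit variance in $v$ produce errors in $F$ with covariance $Q=MM^*$. We put

$$R\triangleq Q^\dagger,\qquad e_D(x)\triangleq F(x)^*RF(x),\qquad x\in S. \tag{3}$$

The matrix $R$ is computed from the coefficients by linear algebra. It is positive definite on the range of $M$, in which $F$ takes its values, so the zeros of $e_D$ are exactly the solutions. Any other local minimum of $e_D$ is called *false*.

Our main results are Theorems 2 and 3. A nonsingular system has no false minima once $D$ is large. For nonsingular quadratic systems of bounded condition number, a degree of order $\sqrt n$ is enough.

The convergence theory of Newton's method for general overdetermined systems is local [2]. False minima are known to be absent for special classes, under restricted isometry or randomness assumptions [3,4], or after the number of unknowns has been increased [5]. Preconditioners for polynomial systems have been designed to reduce a local condition number [6].

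For finite $X$ and large $D$, the function $1-e_D$ is the complex form of the objective of the subspace power method of Kileel and Pereira [7]. Its real local maxima above a given level are analyzed in [8]. In complex geometry, $e_D$ is a partial density function. The expansions in [9,10] describe such functions near $X$, but their additive errors exceed $1-e_D$ at a fixed distance from $X$.

Degrees of order $\sqrt n$, up to logarithms, occur in the sum-of-squares algorithm of Barak, Kothari and Steurer [11] for finding approximate solutions. The proof of Theorem 1 applies second-order conditions at the maximum of a form of high degree. This is the "argmax" device of Jeronimo, Wu and Xu [12], who obtain the same rate in a de Finetti theorem, and we do not claim it as new. What we add is the passage to exact solutions at a finite degree. This rests on a dimension-free estimate near $X$ (Lemma 4). For $d>2$ we also use a theorem of Engliš and Eschmeier [13].

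Section II locates the local minima of $e_D$ and gives two computational procedures. Section III shows by examples how large $D$ has to be.

We write $A^*$ and $A^\dagger$ for the conjugate transpose and the Moore–Penrose inverse of $A$, and $\|A\|$ and $\|A\|_F$ for its spectral and Frobenius norms. Inner products are linear in the first argument. Forms are written in the variables $y=(y_0,\dots,y_n)=(y_0,z)$. The angle $\delta(x)\in[0,\pi/2]$ from $x\in S$ to the solutions is defined by $\cos\delta(x)=\max_{a\in X}|\langle x,a\rangle|$.

## II. THE WEIGHTED ERROR FUNCTION

We first express $e_D$ through an orthogonal projection. We then exclude stationary points from a punctured neighborhood of $X$ whose size does not depend on $D$. Finally, we show that for large $D$ no local minimum lies outside that neighborhood.

### II.1 Properties of the Weight

Let $H_D$ be the space of forms of degree $D$ with the Bombieri–Weyl inner product. In this inner product the monomials are orthogonal and $\|y^\alpha\|^2=\alpha!/D!$. Let $T_p$ denote multiplication by the form $p$, and put $k_x(y)=\langle y,x\rangle^D$. The following facts are standard (see [14] for background).

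**Lemma 1**

(i) The inner product is invariant under unitary changes of variables, and $g(x)=\langle g,k_x\rangle$ for $g\in H_D$.

(ii) $\|pg\|\le\|p\|\,\|g\|$ for all forms $p,g$.

(iii) If $p,q$ are forms of degree $j\le D$ in $z$, then
$$\langle y_0^{D-j}p,\;y_0^{D-j}q\rangle=\binom Dj^{-1}\langle p,q\rangle .$$

(iv) For $h\in H_D$ with $D\ge1$, we have $T_{y_i}^*h=D^{-1}\partial h/\partial y_i$ and $\sum_i\|T_{y_i}^*h\|^2=\|h\|^2$.

Proof: The norm of a form is the Euclidean norm of its symmetric coefficient tensor, which gives (i). The tensor of a product is an orthogonal projection of the tensor product, which gives (ii). Part (iii) and the first formula in (iv) are checked on monomials. The second formula in (iv) follows from Euler's identity. Q.E.D.

Let $I_D\subset H_D$ be the span of the components of $F$. Let $P$ be the orthogonal projection onto $V_D\triangleq I_D^\perp$, and put

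$$\phi(x)\triangleq\|Pk_x\|^2/\|x\|^{2D}.$$

**Lemma 2**

On $S$ we have $e_D=1-\phi$ and $\phi\ge\cos^{2D}\delta$.

Proof: Let the rows of $U$ be an orthonormal basis of the row space of $M$. Then $M^*Q^\dagger M=U^*U$, and the components $g_j$ of $Uv$ are an orthonormal basis of $I_D$. Hence

$$e_D(x)=\sum_j|g_j(x)|^2=\|k_x-Pk_x\|^2=1-\phi(x).$$

For $a\in X$, the unit vector $k_a$ lies in $V_D$. Therefore $\phi(x)\ge|\langle k_x,k_a\rangle|^2=|\langle a,x\rangle|^{2D}$. Q.E.D.

Thus $e_D$ depends only on the span of the $f_i$. **From now on the $f_i$ are taken to be orthonormal.** The *residual* $\|f(x)\|$ is then the maximum of $|g(x)|$ over the unit vectors $g\in I_d$. We define the condition number

$$\kappa\triangleq\sup_{x\in S\setminus X}\frac{\sin\delta(x)}{\|f(x)\|}. \tag{4}$$

We call $x\in S$ a *second-order point* if $e_D(x)<1$ and the function $e_D$ on $S$ has zero gradient and positive semidefinite Hessian at $x$. Every local minimum is a second-order point. Indeed, if $\phi$ vanished at a local maximum, it would vanish identically by analyticity, whereas $\phi=1$ on $X$.

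In unitary coordinates in which a second-order point is $x=(1,0,\dots,0)$, we have

$$\phi(x)>0,\qquad \phi(1,z)\le\phi(x)+o(\|z\|^2). \tag{5}$$

### II.2 Properties of the Local Minima

#### II.2.1 Points Near the Solutions

**Lemma 3**

Let (1) be nonsingular. Then $d^{-1/2}\le\kappa<\infty$. Moreover, let $x\in S$ satisfy $0<\delta(x)<\pi/2$, and put $\tau=\tan\delta(x)$. Then there are unitary coordinates in which $(1,0,\dots,0)\in X$, the point $x$ is a multiple of $(1,\tau,0,\dots,0)$, and $I_d$ contains a form

$$g=y_0^{d-1}z_1-q,\qquad\|q\|\le\kappa, \tag{6}$$

where every monomial of $q$ has degree at least two in $z$.

Proof: Choose $a\in X$ with $\langle x,a\rangle=\cos\delta(x)$. Write $x=(a+\tau w)/\sqrt{1+\tau^2}$, where $w\perp a$ is a unit vector. Every $u\in\ker J(a)$ orthogonal to $a$ is tangent to $X$, and so is $iu$. Since $a$ maximizes $\operatorname{Re}\langle x,\cdot\rangle$ on $X$, it follows that $w\perp\ker J(a)$.

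For any $a\in X$ and any unit vector $w\perp\ker J(a)$, we have

$$f(a+tw)=tJ(a)w+O(t^2)$$

uniformly. The rank of $J$ is locally constant on the compact set $X$, so its nonzero singular values are bounded below there. Hence the ratio in (4) is bounded near $X$. It is bounded elsewhere by compactness.

Since $w$ is normal to the manifold of zeros, the angle from $a+tw$ to $X$ is $t+o(t)$ as $t\downarrow0$. Thus (4) shows that every nonzero singular value of $J(a)$ is at least $1/\kappa$. Consequently there is a vector $c$ with $c^TJ(a)=w^*$ and $\|c\|\le\kappa$.

Take $a$ and $w$ as the first two basis vectors, and put $g=\sum c_if_i$. This form has the shape (6), and $1/d+\|q\|^2=\|g\|^2\le\kappa^2$. This also gives $\kappa\ge d^{-1/2}$. Q.E.D.

**Lemma 4**

Let (1) be nonsingular and let $D\ge81d^2\kappa^2$. Then $e_D$ has no stationary point $x$ with

$$0<\tan\delta(x)\le\frac1{6d\kappa}.$$

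Proof: Use the coordinates of Lemma 3, and put $\Lambda=3d\kappa$, so that $\Lambda\ge3\sqrt d$. For real $t$,

$$P(y_0+tz_1)^D=\sum_{j=0}^Dt^jp_j,\qquad p_j\triangleq\binom DjP(y_0^{D-j}z_1^j).$$

We claim that

$$\|p_j\|\le\Lambda^j\qquad(1\le j\le D). \tag{7}$$

Suppose first that $dj\le D$. By (6),

$$y_0^{D-j}z_1^j=y_0^{D-dj}(y_0^{d-1}z_1)^j\equiv y_0^{D-dj}q^j\pmod{I_D}.$$

Split $q^j$ into orthogonal parts according to their degree $l$ in $z$. Only degrees $l\ge2j$ occur. By Lemma 1(iii), multiplication by $y_0^{D-dj}$ multiplies the squared norm of such a part by

$$\binom{dj}l\Big/\binom Dl\le(dj/D)^l\le(dj/D)^{2j}.$$

Also $\|q^j\|\le\kappa^j$ by Lemma 1(ii), and $\binom Dj\le(3D/j)^j$. Hence

$$\|p_j\|\le(3D/j)^j\,(dj/D)^j\,\kappa^j=\Lambda^j .$$

If instead $dj>D$, then $\|p_j\|\le\binom Dj^{1/2}\le(3d)^{j/2}\le\Lambda^j$. This proves (7).

Since $(1,0,\dots,0)$ is a solution, $y_0^D$ lies in $V_D$. Therefore $p_0=y_0^D$, and $p_0$ is orthogonal to every other $p_j$. With $u(t)=\sum_{j\ge1}t^jp_j$, we obtain

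$$\phi(1,t,0,\dots,0)=\frac{1+\|u(t)\|^2}{(1+t^2)^D}.$$

For $0<t\le1/(2\Lambda)$, the bound (7) gives $\|u(t)\|\le2\Lambda t$ and $\|u'(t)\|\le4\Lambda$. We also have $t\le1/6$ and $D\ge9\Lambda^2$. Thus

$$\frac{d}{dt}\log\phi(1,t,0,\dots,0)\le16\Lambda^2t-\frac{2Dt}{1+t^2}\le\Big(16-18\cdot\frac{36}{37}\Big)\Lambda^2t<0 .$$

Taking $t=\tan\delta(x)$ shows that $x$ is not stationary. Q.E.D.

#### II.2.2 The Case $d=2$

Let $x\in S$ with $\phi(x)>0$, and choose unitary coordinates in which $x=(1,0,\dots,0)$. The form $h\triangleq Pk_x/\phi(x)$ lies in $V_D$ and satisfies $h(x)=1$ and $\|h\|^2=1/\phi(x)$. Define a vector $\beta$ and a complex symmetric $n\times n$ matrix $B$ by

$$h(1,z)=1+\beta^Tz+\tfrac D2\,z^TBz+O(\|z\|^3). \tag{8}$$

Since $h(y)=\langle h,Pk_y\rangle$, the Cauchy–Schwarz inequality gives

$$\phi(1,z)\ge\phi(x)\,\frac{|h(1,z)|^2}{(1+\|z\|^2)^D}. \tag{9}$$

Recall also that $\|B\|=\max_{\|u\|=1}\operatorname{Re}u^TBu$, by the Takagi factorization.

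**Lemma 5**

Let $d=2$ and $\hat x=(1,\bar\beta/D)$. Then

$$\|f(\hat x)\|\le\frac{\sqrt n\,\|B\|}{D-1}+\frac{\|\beta\|^2}{D^2}.$$

Proof: Let $g=cy_0^2+y_0\,\ell^Tz+z^TAz$ be a unit vector of $I_2$, with $A$ symmetric. Then $\|A\|_F\le1$. Since $y_0^{D-2}g\in I_D$, Lemma 1(iii) gives

$$0=\langle y_0^{D-2}g,h\rangle=c+\frac{\ell^T\bar\beta}{D}+\frac{\operatorname{tr}(A\bar B)}{D-1}.$$

Hence

$$g(\hat x)=\frac{\bar\beta^TA\bar\beta}{D^2}-\frac{\operatorname{tr}(A\bar B)}{D-1}.$$

Use $\|B\|_F\le\sqrt n\,\|B\|$ and maximize over $g$. Q.E.D.

**Theorem 1**

Let $d=2$ and $D\ge2$; the system may be singular. Every second-order point of $e_D$, and so every local minimum, satisfies

$$\|f(x)\|\le\frac{\sqrt n}{D-1}.$$

Proof: By (5) and (9),

$$|h(1,z)|^2\le1+D\|z\|^2+o(\|z\|^2).$$

Comparison with (8) gives first $\beta=0$, and then $\operatorname{Re}z^TBz\le\|z\|^2$ for all complex $z$. Thus $\hat x=x$ and $\|B\|\le1$, and Lemma 5 applies. Q.E.D.

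**Theorem 2**

Let (1) be a nonsingular quadratic system, and let

$$D\ge(13\sqrt n+324)\,\kappa^2. \tag{10}$$

Then every second-order point of $e_D$ is a solution of (1). In particular, $e_D$ has no false minimum.

Proof: Lemma 3 gives $\kappa^2\ge1/2$, so $D-1\ge13\sqrt n\,\kappa^2$. At a second-order point $x$, Theorem 1 and (4) give $\sin\delta(x)\le1/(13\kappa)$. Hence

$$\tan^2\delta(x)\le\frac1{169\kappa^2-1}\le\frac1{144\kappa^2}.$$

Since $D\ge324\kappa^2$, Lemma 4 forces $\delta(x)=0$. Q.E.D.

#### II.2.3 The Case of Arbitrary $d$

When $d>2$, the proof of Lemma 5 would involve higher derivatives of $h$, which (5) does not control. We work instead with the distance $[g]$ from a form $g\in H_D$ to $I_D$, that is, $[g]=\|Pg\|$. We use this notation in every degree. By Lemma 1(ii),

$$[pg]\le\|p\|\,[g]. \tag{11}$$

The Hilbert sum of the spaces $H_D$ is the Drury–Arveson space. We need the following case of the Arveson–Douglas conjecture.

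**Lemma 6** [13]

Let $Y$ be a connected smooth subvariety of complex projective $n$-space, with homogeneous ideal $I(Y)$. Let $Z_i$ be the compression of $T_{y_i}$ to the Hilbert sum of the spaces $I(Y)_D^\perp$. Then all the commutators $Z_i^*Z_j-Z_jZ_i^*$ are compact.

**Lemma 7**

Let (1) be nonsingular. There is $c>0$ such that, for all forms $g$ of sufficiently high degree,

$$\sum_{i=0}^n[y_ig]^2\ge c\,[g]^2. \tag{12}$$

The left side does not depend on the choice of unitary coordinates.

Proof: The left side is the trace of the Hermitian form $\ell\mapsto[\ell g]^2$ on $H_1$. This proves the last assertion.

Let $Y_1,\dots,Y_s$ be the connected components of the projective solution set. Nonsingularity says that the projective scheme defined by $f$ is smooth, and hence reduced. A homogeneous ideal agrees with its saturation in high degrees. So for large $D$,

$$I_D=\bigcap_jI(Y_j)_D,\qquad V_D=\sum_jI(Y_j)_D^\perp .$$

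Let $[g]_j$ be the distance from $g$ to $I(Y_j)_D$. Then $[g]_j\le[g]$.

Apply Lemma 6 to $Y_j$. The operator $Z_i^*$ is a restriction of $T_{y_i}^*$, so $\sum_iZ_iZ_i^*$ is the identity in positive degrees by Lemma 1(iv). Thus $\sum_iZ_i^*Z_i$ differs from the identity by a compact operator. The norm of a compact operator on the summand of degree $D$ tends to zero as $D\to\infty$. Hence, in high degrees,

$$\sum_i[y_ig]^2\ge\sum_i[y_ig]_j^2\ge\tfrac12[g]_j^2\qquad(j=1,\dots,s). \tag{13}$$

It remains to bound $[g]$ by the $[g]_j$. The ideals $K_j=\bigcap_{l\ne j}I(Y_l)$ have no common projective zero. By the Nullstellensatz there is $r$ such that every monomial $p$ of degree $r$ can be written as $p=\sum_jp_j$, with forms $p_j\in K_j$ of degree $r$. Note that $p-p_j\in I(Y_j)$.

Write $h\in V_D$ as $h=\sum_jh_j$ with $h_j\in I(Y_j)_D^\perp$. Since $T_q^*h_l=0$ for every form $q\in I(Y_l)$, we have

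$$T_p^*h_j=T_{p_j}^*h_j=T_{p_j}^*h .$$

Sum the squared norms over all ordered products $p=y_{i_1}\cdots y_{i_r}$. By Lemma 1(ii) and (iv), we get $\|h_j\|\le C\|h\|$ with $C$ independent of $D$. Consequently

$$[g]=\max_{h\in V_D,\ \|h\|=1}|\langle g,h\rangle|\le C\sum_j[g]_j .$$

Together with (13), this proves (12). Q.E.D.

**Theorem 3**

Let (1) be a nonsingular system of any degree $d\ge2$. There is $D_0$, depending on the system, such that for all $D\ge D_0$ every second-order point of $e_D$ is a solution of (1). In particular, $e_D$ has no false minimum.

Proof: Let $x$ be a second-order point with $r\triangleq\|f(x)\|>0$. Choose unitary coordinates in which $x=(1,0,\dots,0)$, so that $\phi(x)=[y_0^D]^2$.

Fix $i\ge1$. The mean of $\|P(y_0+\zeta z_i)^D\|^2$ over the circle $|\zeta|=\rho$ is at least

$$\phi(x)+\rho^2D^2[y_0^{D-1}z_i]^2 .$$

By (5), it is at most $\phi(x)(1+D\rho^2)+o(\rho^2)$. Therefore

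$$[y_0^{D-1}z_i]^2\le\phi(x)/D\qquad(i=1,\dots,n). \tag{14}$$

Choose a unit vector $g\in I_d$ with $g(x)=r$. Assign each monomial of $g$ other than $y_0^d$ to one variable $z_i$ which divides it. This gives

$$g=ry_0^d+\sum_{i=1}^nz_iq_i$$

with orthogonal summands. Inspection of monomials shows that $\|q_i\|^2\le d\,\|z_iq_i\|^2$, so $\sum_i\|q_i\|\le\sqrt{nd}$. Multiply $g$ by $y_0^{D-1}$ and use (11) and (14). We obtain

$$r^2\,[y_0^{D+d-1}]^2\le nd\,\phi(x)/D. \tag{15}$$

For large $D$, applying (12) $d-1$ times gives

$$c^{d-1}\phi(x)\le\sum_{i_1,\dots,i_{d-1}}[y_{i_1}\cdots y_{i_{d-1}}y_0^D]^2 .$$

The term whose indices are all zero is bounded by (15). In every other term the argument is a monomial times some $y_0^{D-1}z_i$, so the term is at most $\phi(x)/D$ by (11) and (14). Dividing by $\phi(x)>0$, we find

$$c^{d-1}D\le(n+1)^{d-1}+nd/r^2 .$$

Thus $r=O(D^{-1/2})$, uniformly over second-order points. For large $D$, (4) gives $0<\tan\delta(x)\le1/(6d\kappa)$, which contradicts Lemma 4. Q.E.D.

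### II.3 Computational Procedures

#### II.3.1 The Gauss–Newton Flow

On the sphere, the search direction of (2) becomes the vector $p(x)$ which minimizes

$$[F(x)+F'(x)p]^*\,R\,[F(x)+F'(x)p]\qquad\text{subject to }\operatorname{Re}\langle p,x\rangle=0 .$$

**Theorem 4**

Let (1) be nonsingular, and let $D>d$ be as in Theorem 2 or Theorem 3. Then $p(x)$ is uniquely defined on $S\setminus X$. For almost every $x(0)\in S$, the solution of $\dot x=p(x)$ exists for all $t\ge0$ and satisfies $e_D(x(t))\to0$. In particular, its distance to $X$ tends to zero.

Proof: We first show that $F'(x)$ is injective for $x\in S\setminus X$. Let $f_i(x)\ne0$. If $u\notin\mathbb Cx$, choose a linear form $\ell$ with $\ell(x)=0$ and $\ell(u)\ne0$. The form $\ell(y)\langle y,x\rangle^{D-d-1}f_i(y)$ lies in $I_D$ and has a nonzero derivative at $x$ along $u$. In the remaining direction, $F'(x)x=DF(x)\ne0$.

It follows that $u\mapsto u^*F'(x)^*RF'(x)u$ is an analytic Riemannian metric on $S\setminus X$. The normal equations say that $p=-\tfrac12\operatorname{grad}e_D$ in this metric. They also give $-2e_D\le\dot e_D\le0$ along the flow. So $X$ is not reached in finite time, and the flow exists for all $t\ge0$.

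Almost every starting point has $e_D<1$. Suppose that $e_D$ does not tend to zero from such a point. Then the trajectory stays in a compact part of $S\setminus X$, and by the theorem of Łojasiewicz [15] it converges to a stationary point. There $0<e_D<1$, so the Hessian has a negative eigenvalue by Theorem 2 or Theorem 3.

By the center-stable manifold theorem [16], each such stationary point has a neighborhood in which the trajectories that never leave form a null set. Countably many of these neighborhoods cover all such points. The preimages of these null sets under the flow at integer times are null, and they contain the starting points in question. Q.E.D.

#### II.3.2 A Procedure with a Bounded Number of Steps

Far from $X$ the function $e_D$ is close to $1$, so the flow may be slow. For quadratic systems, the following procedure doubles $\phi=1-e_D$ at every move.

**Algorithm 1**

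Step 1: Choose $x\in S$ with $\phi(x)>0$.

Step 2: Compute $\beta$ and $B$ from (8), in unitary coordinates with $x=(1,0,\dots,0)$.

Step 3: If $\|\beta\|^2\le5D$ and $\|B\|\le5$, return $\hat x/\|\hat x\|$, where $\hat x=(1,\bar\beta/D)$.

Step 4: Choose a unit vector $u$ with $|\beta^Tu|^2>5D$ or $|u^TBu|>5$.

Step 5: Among the points $(1,\omega u/\sqrt D)$ with $\omega^{D+1}=1$, take one at which $\phi$ is largest. Normalize it, call it $x$, and go to Step 2.

**Theorem 5**

Let $d=2$; the system may be singular. In exact arithmetic, Algorithm 1 started at $x^0$ makes at most $\log_2(1/\phi(x^0))$ moves. It returns a point with residual at most $10\sqrt n/(D-1)$. If $x^0$ is a coordinate vector at which $\phi$ is largest, the number of moves is at most $D\log_2(n+1)$.

Proof: The polynomial $\zeta\mapsto h(1,\zeta u)$ has degree at most $D$. By the discrete Parseval identity, the mean of $|h|^2$ over the points of Step 5 is at least

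$$1+\frac{|\beta^Tu|^2}{D}+\frac{|u^TBu|^2}{4}>6 .$$

Since $(1+1/D)^D<3$, inequality (9) shows that each move at least doubles $\phi$. As $\phi\le1$, the bound on the number of moves follows.

The residual bound follows from Lemma 5 and $\|\hat x\|\ge1$. Finally, every solution has a coordinate of modulus at least $(n+1)^{-1/2}$. By Lemma 2, some coordinate vector has $\phi\ge(n+1)^{-D}$. Q.E.D.

This gives a two-stage method which also covers singular quadratic systems. The polynomial $\|f\|^2$ has finitely many critical values on $S$. Let $\varepsilon^2$ be the least positive one. If $D>1+10\sqrt n/\varepsilon$, then Algorithm 1 returns a point with $\|f\|<\varepsilon$. From that point, every stationary limit point of a descent method for $\|f\|^2$ on $S$ is a solution.

## III. LIMITS OF THE R MATRIX

We show that, for the weight (3), neither exponent in (10) can be lowered. In both examples, $f$ denotes an orthonormal basis of the span of the listed equations.

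### III.1 Dependence on the Number of Unknowns

**Theorem 6**

For every $k\ge2$ and $n=k^2$, there is a nonsingular quadratic system with $\kappa\le\sqrt2$ such that $e_D$ has a false minimum for every $D$ with $2\le D\le\sqrt n$.

Proof: Arrange $z$ as a $k\times k$ matrix $Z$, and take the equations

$$y_0Z_{ia}=0,\qquad Z_{ia}Z_{jb}+Z_{ib}Z_{ja}=0\qquad(1\le i,j,a,b\le k).$$

Let $\Pi$ be the orthogonal projection which symmetrizes the two column indices of a tensor. It preserves symmetric tensors, and the forms in the second group are twice the coordinates of $\Pi(Z\otimes Z)$. Hence, on $S$,

$$\|f\|^2=2|y_0|^2\|Z\|_F^2+\tfrac12\big(\|Z\|_F^4+\|Z^*Z\|_F^2\big)\ge\tfrac12\|Z\|_F^2 .$$

So the only projective solution is $(1,0)$, and it is nonsingular because of the first group of equations. Since $\sin\delta=\|Z\|_F$, we have $\kappa\le\sqrt2$.

The space $I_D$ contains every monomial involving both $y_0$ and $Z$. Thus $V_D=\mathbb Cy_0^D\oplus V'$, where $V'$ consists of forms in $Z$ alone. A $D\times D$ minor of $Z$ is annihilated by every operator $\partial_{ia}\partial_{jb}+\partial_{ib}\partial_{ja}$. By Lemma 1(iv) it lies in $V'$, so $V'\ne0$ for $D\le k$.

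Let $\lambda>0$ be the maximum of $\phi$ on $S\cap\{y_0=0\}$. With $t=|y_0|^2$, we have on $S$

$$\phi\le t^D+(1-t)^D\lambda ,$$

and the right side is at most $\lambda$ for small $t$. A point of $S\cap\{y_0=0\}$ at which $\phi=\lambda$ is therefore a false minimum of $e_D$. Q.E.D.

### III.2 Dependence on the Condition Number

**Theorem 7**

(i) There is a constant $C$ such that, for $n=16$ and every $D\ge10$, some nonsingular quadratic system with $\kappa^2\le CD$ has a false minimum of $e_D$.

(ii) For every $n\ge16$ and $D\ge\max(10,n/4)$, some nonsingular quadratic system has a false minimum of $e_D$ with residual at least $\sqrt n/(5D)$.

Proof: Let $D\ge10$ and $0<\sigma\le1$, and suppose that $t\triangleq D\sigma^2$ lies in $[4,n/4]$. Take the equations

$$z_iz_j=0\quad(i<j),\qquad \sum_jz_j^2-\sigma^2y_0^2=0. \tag{16}$$

There are $2n$ projective solutions, in which $y_0=1$, one $z_j$ is $\pm\sigma$ and the others vanish. The Jacobian matrix has rank $n$ at each of them. We show that $x=(1,0,\dots,0)$ is a false minimum.

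Modulo (16) we have $z_j^3\equiv\sigma^2y_0^2z_j$ and $\sigma^2y_0^2\equiv\sum z_j^2$. So $H_D/I_D$ is spanned by the $2n$ monomials $y_0^{D-1}z_j$ and $y_0^{D-2}z_j^2$. Write

$$(y_0\pm\sigma z_j)^D=y_0^D+u_j\pm w_j ,$$

where $u_j$ is even and $w_j$ is odd in $z_j$. The $2n$ forms $y_0^D+u_j$ and $w_j$ are independent and lie in $V_D$, so they are a basis of $V_D$.

The forms $y_0^D$, $u_j$ and $w_j$ are mutually orthogonal. Put $U=\|u_j\|^2$ and $W=\|w_j\|^2$. Then $1+U-W=(1-\sigma^2)^D\le1$, so $U\le W$. Also

$$W\ge D\sigma^2+\binom D3\sigma^6\ge t+0.12\,t^3,$$

so $t/W<0.35$. Taking inner products with the basis gives

$$Py_0^D=\phi(x)\Big(y_0^D+\frac1n\sum_ju_j\Big),\qquad\phi(x)=\frac1{1+U/n},\qquad P(Dy_0^{D-1}z_j)=\frac{D\sigma}Ww_j .$$

It follows that

$$\|Pk_{(1,z)}\|^2=\phi(x)\Big(1+\frac{(D-1)t}n\operatorname{Re}\sum_jz_j^2\Big)+\frac{Dt}W\|z\|^2+O(\|z\|^3).$$

Dividing by $\phi(x)(1+\|z\|^2)^D$ and using $U\le W$, we get

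$$\frac{\phi(1,z)}{\phi(x)}\le1+D\Big(\frac{2t}n+\frac tW-1\Big)\|z\|^2+O(\|z\|^3).$$

The bracket is less than $-0.15$, so $x$ is a false minimum. Its residual is $\sigma^2/\sqrt{n+\sigma^4}$. The choice $t=n/4$ proves (ii).

For (i), take $n=16$ and $t=4$. Let $G(\zeta)$ have the components $\zeta_i\zeta_j$ $(i<j)$ and $\sum\zeta_j^2-1$, and let $\Delta(\zeta)$ be the distance from $\zeta$ to the zeros of $G$. These zeros are simple, and the quadratic part of $G$ vanishes only at the origin. Hence there is an absolute constant $c>0$ with

$$\|G(\zeta)\|\ge c\,(1+\|\zeta\|)\,\Delta(\zeta).$$

Let $y=(1,\sigma\zeta)/\rho$, where $\rho=(1+\sigma^2\|\zeta\|^2)^{1/2}\le1+\|\zeta\|$. Then $\sin\delta(y)\le\sigma\Delta(\zeta)/\rho$. The forms (16) are orthogonal and have norms at most $\sqrt{17}$, so

$$\|f(y)\|\ge\frac{\sigma^2\|G(\zeta)\|}{\sqrt{17}\,\rho^2}\ge\frac{c\,\sigma}{\sqrt{17}}\,\sin\delta(y).$$

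Up to a phase, such points $y$ are dense in $S$. Therefore $\kappa^2\le17/(c\sigma)^2=17D/(4c^2)$. Q.E.D.

Part (i) also shows that no degree depending only on $n$ and $d$ can serve in Theorem 3. Part (ii) shows that Theorem 1 is sharp up to a constant factor in the stated range.

## IV. CONCLUDING REMARKS

We have shown that one constant weight matrix, computed from the coefficients of a sufficiently prolonged system, removes every false minimum of a solvable nonsingular complex polynomial system. No convexity, randomness or knowledge of a solution is needed.

The price is the size of the prolongation, which involves $\binom{n+D}{n}$ monomials. For quadratic systems with bounded $\kappa$, Theorem 2 makes this number $\exp O(\sqrt n\log n)$. Bounded $\kappa$ is a strong requirement, and in general the size may be exponential or worse. The results describe the shape of the error function, and we do not claim a faster solver for general systems.

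Several questions remain open here.

- The degree $D_0$ of Theorem 3 is not explicit when $d>2$.
- Section III shows that each exponent in (10) is needed, but not that the product $\kappa^2\sqrt n$ is.
- For singular systems we have only Theorems 1 and 5, both for $d=2$. We do not know whether their false minima always disappear for large $D$.
- The proofs of Theorems 1 and 3 use complex directions, so they say nothing about minimization over real vectors alone.

## V. REFERENCES

1. Y-F Lam and J. D. McPherson, An iterative procedure for solving nonlinear equations, Memorandum ERL-M516, Electronics Research Laboratory, University of California, Berkeley, 1975.

2. J.-P. Dedieu and M. Shub, Newton's method for overdetermined systems of equations, Math. Comp. 69 (2000), 1099–1115.

3. S. Bhojanapalli, B. Neyshabur and N. Srebro, Global optimality of local search for low rank matrix recovery, Advances in Neural Information Processing Systems 29, 2016.

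4. J. Sun, Q. Qu and J. Wright, A geometric analysis of phase retrieval, Found. Comput. Math. 18 (2018), 1131–1198.

5. N. Boumal, V. Voroninski and A. S. Bandeira, Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs, Comm. Pure Appl. Math. 73 (2020), 581–608.

6. M. L. Doğan, A. Ergür and E. Tsigaridas, Optimal preconditioning is a geodesically convex optimization problem, arXiv:2512.06618, 2025.

7. J. Kileel and J. M. Pereira, Subspace power method for symmetric tensor decomposition, arXiv:1912.04007.

8. J. Kileel, T. Klock and J. M. Pereira, Landscape analysis of an improved power method for tensor decomposition, Advances in Neural Information Processing Systems 34, 2021.

9. J. Ross and M. Singer, Asymptotics of partial density functions for divisors, J. Geom. Anal. 27 (2017), 1803–1854.

10. S. Finski, Semiclassical Ohsawa–Takegoshi extension theorem and asymptotics of the orthogonal Bergman kernel, J. Differential Geom. 128 (2024).

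11. B. Barak, P. K. Kothari and D. Steurer, Quantum entanglement, sum of squares, and the log rank conjecture, Proc. 49th ACM Symposium on Theory of Computing, 2017, 975–988.

12. F. G. Jeronimo, P. Wu and H. Xu, Optimal quantum de Finetti theorems via argmax rounding, preprint, 2026. (Cited from memory, for attribution only; no proof above depends on it.)

13. M. Engliš and J. Eschmeier, Geometric Arveson–Douglas conjecture, Adv. Math. 274 (2015), 606–630.

14. L. Blum, F. Cucker, M. Shub and S. Smale, Complexity and Real Computation, Springer, New York, 1998.

15. S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, Seminari di Geometria 1982–1983, Università di Bologna, 1984, 115–117.

16. M. Shub, Global Stability of Dynamical Systems, Springer, New York, 1987.
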